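# Monotone Operators on Growth Classes: Necessary and sufficient conditions for robust existence and uniqueness of solutions to the Bellman equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study monotone, discounted and continuous operators $T$ on classes of unbounded continuous functions over a locally compact separable metric space. For convex $T$ and any Borel growth class containing $T0$, the equation $v=g+Tv$ has exactly one solution in the class for every $g$ in the class if and only if $T$ has nonnegative supersolutions in the class with every margin in the class. Successive approximations then converge faster than every power of $1/n$. Without convexity, on the space of all continuous functions, existence and uniqueness imply global convergence for all $g$ outside a meager set. For deterministic programs with continuous data and a compact-valued technology, we obtain necessary and sufficient versions of two theorems of Le Van, Morhaim and Vailakis.

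Keywords: Dynamic Programming; Bellman Equation; Unbounded Returns; Baire Category

JEL Classification: C61, O41

## 1 Introduction

The recursive treatment of an economic model requires that the Bellman equation have a solution, that the solution be unique in a known class of functions, and that it can be computed by iteration. When returns are bounded, discounting delivers all three properties. When they are unbounded each property may fail, and much depends on the class of functions chosen.

Boyd (1990) and Durán (2000) choose the functions dominated by a weight and impose a contraction condition. Rincón-Zapatero and Rodríguez-Palmero (2003) introduce local contractions, a method corrected and extended by Martins-da-Rocha and Vailakis (2010), Matkowski and Nowak (2011) and Rincón-Zapatero (2019). Le Van and Morhaim (2002) rely on transversality conditions.

Le Van, Morhaim and Vailakis (2008), henceforth LMV, use Krasnosel'skii's theory of monotone concave operators. In logarithms, their Theorem 2.1 says that a fixed point attracts every function at a bounded distance from it. Their Theorem 3.1 gives a unique continuous solution to the Bellman equation when the state space is exhausted by invariant compact sets. Their Theorem 3.2 gives a unique solution of restricted growth under a summability condition.

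Later work has weakened such hypotheses. Kamihigashi (2014) needs only an invariant order interval whose endpoints satisfy transversality conditions. Convexity or concavity of the operator is exploited by Bloise and Vailakis (2018), Marinacci and Montrucchio (2019), and Ren and Stachurski (2018), who build on Du (1990). Bloise, Le Van and Vailakis (2024) approximate unbounded programs by truncated ones. Peng, Stachurski and Yang (2026) assume global stability of the policy operators, and Peng, Stachurski and Yeh (2026) assume a spectral radius condition.

Less is known about necessity. Peng, Stachurski and Yeh show that their condition is necessary for finite values in finite models with positive rewards. Wiszniewska-Matyszkiel and Singh (2021) study the terminal conditions that a value function must satisfy. To our knowledge, no earlier result characterizes the classes of unbounded continuous functions in which the equation is uniquely solvable, or derives convergence in such classes from unique solvability alone.

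We do both, for state spaces that are locally compact, separable and metrizable. We ask that existence and uniqueness be *robust*, meaning that they persist when any function $g$ of the state, taken from the class under study, is added to the return. The conclusions of the weighted contraction theorem and of LMV's Theorem 3.1 have this form. Perturbations of this kind are also used for finite zero-sum games by Akian, Gaubert and Hochart (2015).

Our operators are increasing, satisfy LMV's property (P.1), and are continuous under dominated convergence. Our programs have a continuous compact-valued technology, continuous returns, and a finite best period return at each state. The results are the following.

1. On the space of all continuous functions, for all $g$ outside a meager set, a unique fixed point of $g+T$ attracts every function, whether or not it lies at a bounded distance (Theorem 2.1).
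2. For convex operators and any Borel growth class containing $T0$, robust unique solvability is equivalent to a supersolution condition, and to convergence faster than every power of $1/n$ (Theorem 2.2). For a Bellman operator, the solution is then the value function (Theorem 3.2). This covers programs in which the value function violates transversality and convergence is not geometric.
3. For finite returns, robust unique solvability among all continuous functions holds if and only if every compact set lies in an invariant compact set. Otherwise existence or uniqueness fails for generic $g$ (Theorem 3.1).
4. When returns and solutions range over two different classes, as in LMV's Theorem 3.2, we give an exact condition for uniqueness. We also give a condition for existence and uniqueness, which is exact when the classes coincide or the class of returns has no fastest-growing member in a sense made precise below (Theorem 3.3).

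These equivalences concern families of equations, and we do not characterize uniqueness for one equation taken alone. LMV's Theorems 3.3 and 3.4, which treat gains and losses asymmetrically, are not contained in ours.

The idea is visible in the scalar equation $x=g+\phi(x)$. If $\phi$ is an increasing contraction, the solution increases with $g$. For operators, LMV's theorem gives this monotonicity only for bounded changes in $g$. However, a uniquely determined solution depends measurably on $g$, and so it depends continuously on $g$ on a residual set. This category principle goes back to Banach (1932). Convexity extends the continuity to every $g$, and we can then pass from bounded changes to unbounded ones.

Section 2 contains the fixed point theorems and Section 3 applies them to dynamic programming. Auxiliary results are proved in Section 4.

## 2 Two Fixed Point Theorems

Let $Y$ be a locally compact separable metrizable space. Let $C(Y)$ be the space of continuous real functions on $Y$, with the topology of uniform convergence on compact sets. It is a separable Fréchet space, and limits of functions refer to this topology unless we say otherwise. Write $\|f\|_K=\sup_K|f|$ and $\|f\|_\infty=\sup_Y|f|$. Let $C_b$ and $C_c$ be the subspaces of bounded and of compactly supported functions. Fix an increasing sequence $\chi_m\in C_c$, with $0\le\chi_m\le1$, such that each compact set lies in $\{\chi_m=1\}$ for large $m$.

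A *growth class* is a linear subspace $E$ of $C(Y)$ that contains the constants, is a Borel subset of $C(Y)$, and is *solid*: if $f\in C(Y)$, $w\in E$ and $|f|\le|w|$, then $f\in E$. Its nonnegative members form $E^+$. Examples are $C_b$, $C(Y)$, the functions of polynomial growth on $\mathbb R^d$, and the functions dominated by a multiple of a continuous weight $\omega\ge1$.

For such a weight, let $C_0(\omega)$ be the Banach space of $f\in C(Y)$ such that $f/\omega$ vanishes at infinity, with norm $\|f/\omega\|_\infty$. We call $C(Y)$ and the spaces $C_0(\omega)$, each with its own topology, *test spaces*. In a test space $\chi_mf\to f$ for every $f$, and zero has a base of open solid neighborhoods. Fix a countable $\mathbb Q$-linear subspace $D$ of $C_c$ that is dense in $C_c$ for $\|\cdot\|_\infty$. It is dense in every test space. A set is *residual* if its complement is meager.

Let $E$ be a growth class and $T:E\to C(Y)$ an increasing operator. Throughout this section $T$ has the following two properties.

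**(P.1)** For each $c>0$ there is $d<c$ such that $T(f+c)\le Tf+d$ for all $f\in E$.

**(P.2)** If $f_n\to f$ and $|f_n|\le w$ for some $w\in E$ and all $n$, then $Tf_n\to Tf$.

Property (P.1) is LMV's property of the same name for the operator $f\mapsto\exp T(\ln f)$. Property (P.2) is an additional continuity requirement.

For $g\in C(Y)$ write $T_gf=g+Tf$. Let $U$ be the set of $g$ for which $T_g$ has exactly one fixed point in $E$, and denote that fixed point by $Sg$. The first lemma is essentially LMV's Theorem 2.1, combined with a standard existence result.

**Lemma 2.1.** *There are nondecreasing functions $\delta,\rho:\mathbb R_+\to\mathbb R_+$, with $\delta^n(c)\to0$ for each $c$ and $\rho(r)\to0$ as $r\to0$, such that:*

*(i) $\|Tf-Tf'\|_\infty\le\delta(\|f-f'\|_\infty)$ whenever $f,f'\in E$ and $f-f'\in C_b$.*

*(ii) If $a\in U$ and $b\in C_b$, then $a+b\in U$ and*
$$\|T_{a+b}^n\,Sa-S(a+b)\|_\infty\le\delta^n(\rho(\|b\|_\infty)),\qquad n\ge0.$$

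*(iii) For $a\in U$, the map $b\mapsto S(a+b)$ is increasing on $C_b$, and it is convex if $T$ is convex. Moreover, $S(a+\chi_mb)\to S(a+b)$ for each $b\in C_b$.*

*Proof.* See Appendix. ■

**Lemma 2.2.** *Let $P$ be a test space in which $U\cap P$ is not meager. There is a set $A\subseteq U\cap P$, residual in $P$, such that $A+D=A$ and $S:A\to C(Y)$ is continuous for the topology of $P$.*

*Proof.* See Appendix. ■

**Theorem 2.1.** *[Generic convergence] Let $E=C(Y)$, or let $E=C_0(\omega)$ with $1/\omega$ vanishing at infinity. Let $T:E\to E$ be increasing and satisfy (P.1)-(P.2). Exactly one of the following holds.*

*(i) For a residual set of $g\in E$, the operator $T_g$ has a unique fixed point in $E$, and $T_g^nf$ converges to it uniformly on compact sets for every $f\in E$.*

*(ii) For a residual set of $g\in E$, the operator $T_g$ has either no fixed point in $E$ or more than one.*

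*Proof.* The statements are incompatible by Baire's theorem. If (ii) fails, Lemma 2.2 applies with $P=E$. Fix $a\in A$, $f\in E$, a compact set $K$ and $\varepsilon>0$. Put $v=Sa$.

Since $a+D\subseteq A$, there is an open solid neighborhood $N$ of zero in $E$ such that
$$\|S(a+b)-v\|_K\le\varepsilon\tag{1}$$
for $b\in D\cap N$. By Lemma 2.1(ii) with $n=0$, inequality (1) extends to $b\in C_c\cap N$. By Lemma 2.1(iii) it then extends to $b\in C_b\cap N$.

Define
$$f_m=v+\chi_m(f-v),\qquad b_m=f_m-T_af_m=(f_m-v)-(Tf_m-Tv).$$
Each $b_m$ is bounded, so $f_m=S(a+b_m)$. With $e=|f-v|$, monotonicity gives
$$|b_m|\le w:=e+T(v+e)-T(v-e)\in E.$$
Choose $j$ such that $(1-\chi_j)w\in N$, and set
$$r=\|\chi_jw\|_\infty,\qquad c_m=(1-\chi_j)|b_m|\in C_b\cap N,\qquad u_m^\pm=S(a\pm c_m).$$
Since $|b_m|\le c_m+r$, Lemma 2.1 yields
$$u_m^--\rho(r)\le f_m\le u_m^++\rho(r).$$
Since $c_m\ge0$, we have $T_au_m^+\le u_m^+$ and $T_au_m^-\ge u_m^-$. Hence
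$$u_m^--\delta^n(\rho(r))\le T_a^nf_m\le u_m^++\delta^n(\rho(r)).$$
By (1),
$$\|T_a^nf_m-v\|_K\le\varepsilon+\delta^n(\rho(r)),$$
and the right side does not depend on $m$.

For each $n$ the functions $T_a^nf_m$ lie between $T_a^n(v-e)$ and $T_a^n(v+e)$. Thus (P.2) and induction on $n$ give $T_a^nf_m\to T_a^nf$ as $m\to\infty$. It follows that $\limsup_n\|T_a^nf-v\|_K\le\varepsilon$, which proves (i). ■

For convex operators the exceptional set can be removed, and the class can be arbitrary. The main step is the following automatic continuity result.

**Lemma 2.3.** *If $T$ is convex and a test space $P$ is contained in $U$, then $S:P\to C(Y)$ is continuous.*

*Proof.* See Appendix. ■

**Theorem 2.2.** *[Existence and uniqueness] Let $E$ be a growth class. Let $T:E\to C(Y)$ be increasing and convex, satisfy (P.1)-(P.2), and have $T0\in E$. The following are equivalent.*

*(a) For every $g\in E$, the operator $T_g$ has exactly one fixed point in $E$.*

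*(b) For every $g\in E^+$ there is $w\in E^+$ such that $g+Tw\le w$.*

*(c) $T$ maps $E$ into $E$, and for every $g\in E$ the operator $T_g$ has a fixed point $v\in E$ with the following property. For each $f\in E$ and each integer $k\ge1$ there is $w\in E^+$ such that*
$$|T_g^nf-v|\le w/n^k\qquad\text{for all }n\ge1.$$

*Proof.* Replacing $T$ by $T-T0$ changes none of the statements, so assume $T0=0$. Convexity then gives $T(-f)\ge-Tf$, and $T(\theta f)\le\theta Tf$ for $\theta\in[0,1]$. Clearly (c) implies (a).

*(a) implies (b).* Let $g\in E^+$ and $v=Sg$. It suffices to prove that $h=\max(-v,0)$ is zero, for then $w=v$ works. Since $Tv\le v$,
$$T(-h)\le\min(Tv,T0)\le-h.$$
For $\theta\in[0,1]$ this gives $T(\theta h)\ge-T(-\theta h)\ge\theta h$. For $\theta\ge1$, convexity gives $T(\theta h)\ge\theta Th\ge\theta h$. Thus
$$T(\theta h)\ge\theta h\qquad\text{for all }\theta\ge0.\tag{2}$$

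Fix $x\in Y$. The test space $P=C_0(1+h)$ is contained in $E$, hence in $U$, and $S0=0$. The functions $\chi_mh$ lie in the unit ball of $P$. By Lemma 2.3 there is $\varepsilon>0$ such that $s_m=S(\varepsilon\chi_mh)$ satisfies $s_m(x)\le1$ for all $m$. By Lemma 2.1 the sequence $s_m$ is nonnegative and increasing. Let $s:Y\to[0,\infty]$ be its pointwise limit.

Suppose that $s\ge\theta h$ for some $\theta\ge0$. By Dini's theorem, $\min(s_m,\theta h)\to\theta h$ in $C(Y)$. Moreover,
$$s_m=\varepsilon\chi_mh+Ts_m\ge\varepsilon\chi_mh+T(\min(s_m,\theta h)).$$
By (P.2) and (2), $s\ge(\theta+\varepsilon)h$. Starting from $\theta=0$, we obtain $n\varepsilon h(x)\le s(x)\le1$ for every $n$. Hence $h(x)=0$.

*(b) implies (c).* Fix $g,f\in E$. Using (b) twice, choose $u,z\in E^+$ with
$$|g|+|f|+Tu\le u,\qquad|g|+2u+Tz\le z.$$
Since $Tu,Tz\ge0$, we have $|f|\le u\le z$. In particular $|Tf|\le Tu\le u$, so $T$ maps $E$ into $E$. We also have
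$$-u\le T_g(-u),\qquad T_gu\le u,\qquad T_gz\le z-2u.$$
Therefore $l_n=T_g^n(-u)$ increases, $u_n=T_g^nu$ decreases, and $0\le u_n-l_n\le2u$. We claim that
$$u_n\le(1-\theta_n)l_n+\theta_nz,\qquad\theta_n=\frac1{n+1}.\tag{3}$$
This holds for $n=0$. If it holds for $n$, convexity gives
$$u_{n+1}\le(1-\theta_n)l_{n+1}+\theta_n(z-2u)\le(1-\theta_n)l_{n+1}+\theta_n(z-u_{n+1}+l_{n+1}).$$
Thus $(1+\theta_n)u_{n+1}\le l_{n+1}+\theta_nz$, which is (3) for $n+1$.

It follows that $u_n-l_n\le(z+u)/(n+1)$. Both sequences therefore converge in $C(Y)$ to a function $v\in E$. Since $l_{n+1}\le T_gv\le u_{n+1}$, this function is a fixed point, and
$$|T_g^nf-v|\le(z+u)/(n+1).\tag{4}$$
It is the only fixed point between $-u$ and $u$. As $u$ can be chosen to dominate the absolute values of any two members of $E$, it is the only fixed point in $E$.

To improve the rate, put $Gh=T_g(v+h)-v$. Each iterate of $G$ is increasing and convex and vanishes at zero. Let $h_0=|f-v|$. By (4), there are $h_1,h_2,\ldots\in E^+$ with $G^nh_{i-1}\le h_i/(n+1)$ for all $n\ge0$. Write $n=n_1+\dots+n_k$ with each $n_i\ge\lfloor n/k\rfloor$. Using $G^m(\theta h)\le\theta G^mh$ for $\theta\in[0,1]$, we get
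$$|T_g^nf-v|\le G^nh_0\le\frac{h_k}{(n_1+1)\cdots(n_k+1)}\le\frac{k^kh_k}{n^k}.\qquad■$$

**Remark 2.1.** (i) The proof that (b) implies (c) adapts the convexity argument of Krasnosel'skii (1964) and Du (1990). Du requires the margin of the upper endpoint of an order interval to dominate a fixed fraction of the interval's length. Here $z-T_gz$ need not dominate any fraction of $z+u$. Inequalities like (b) are familiar as Lyapunov conditions, see Hordijk (1974). The main point of the theorem is that (b) is forced by (a).

(ii) Concave operators are covered by applying the theorem to $f\mapsto-T(-f)$.

(iii) The theorem applies to stochastic operators
$$Tf(x)=\max_{a\in\Gamma(x)}\Big\{r(x,a)+\beta\int f\,dq(\cdot\mid x,a)\Big\}$$
with $\beta\in(0,1)$ and unbounded shocks. It suffices that $\Gamma$ be continuous with nonempty compact values, that $r$ be continuous with $T0\in E$, and that the integral be finite and continuous in $(x,a)$ for each $f\in E$. Property (P.2) follows from the bound $|f_n-f|\le\|\chi_m(f_n-f)\|_\infty+2(1-\chi_m)w$ and Dini's theorem.

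## 3 Applications to Dynamic Programming

Let $X$ be a locally compact separable metrizable space and let $\beta\in(0,1)$. A path $(x_t)_{t\ge0}$ is feasible if $x_{t+1}\in\Gamma(x_t)$ for all $t$. Let $\Pi(x_0)$ be the set of feasible paths from $x_0$. The value function is
$$V(x_0)=\sup_{\Pi(x_0)}\ \limsup_{n\to\infty}\sum_{t<n}\beta^tF(x_t,x_{t+1}).$$

**Assumption (H1).** The correspondence $\Gamma$ from $X$ to $X$ is continuous, with nonempty compact values.

**Assumption (H2).** The return $F:\operatorname{graph}\Gamma\to[-\infty,\infty)$ is continuous, and $\psi(x)=\max_{y\in\Gamma(x)}F(x,y)$ is finite for every $x$.

For locally bounded $f$ define
$$Tf(x)=\sup_{y\in\Gamma(x)}\{F(x,y)+\beta f(y)\},\qquad Mf(x)=\beta\sup_{y\in\Gamma(x)}f(y).$$
Then $T_g$ is the Bellman operator of the return $F(x,y)+g(x)$.

**Lemma 3.1.** *Under (H1)-(H2), the operator $T$ maps $C(X)$ into itself, is increasing and convex, and satisfies (P.1)-(P.2) on every growth class. For locally bounded $f$ and $f'$, we have $|Tf-Tf'|\le M|f-f'|$.*

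*Proof.* See Appendix. ■

### 3.1 Finite period returns

We begin with the class of all continuous functions.

**Assumption (H2′).** The return $F$ is continuous and real-valued.

**Assumption (H3).** Every compact subset of $X$ is contained in a compact set $K$ with $\Gamma(K)\subseteq K$.

**Theorem 3.1.** *Assume (H1)-(H2′). The following are equivalent.*

*(a) Assumption (H3) holds.*

*(b) For every $g\in C(X)$, the equation $v=g+Tv$ has exactly one continuous solution.*

*(c) This equation has exactly one continuous solution for a nonmeager set of $g\in C(X)$.*

*(d) For every $f\in C(X)$, the sequence $T^nf$ converges uniformly on compact sets.*

*Proof.* That (a) implies (b) and (d) is known, and we recall the argument. For each invariant compact set $K$, the operator $T_g$ acts on $C(K)$ as a $\beta$-contraction. Its fixed point is the restriction to $K$ of the value function of $F+g$. By (H3) and local compactness, this value function is continuous on $X$, is the only continuous solution, and attracts every $f\in C(X)$. Baire's theorem shows that (b) implies (c).

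Assume (d). Let $L$ be compact and put $\Lambda=\bigcup_{n\ge0}\Gamma^n(L)$. By lower hemicontinuity the closure of $\Lambda$ is invariant, so it suffices to prove that it is compact. If it is not, $\Lambda$ contains distinct points $p_1,p_2,\ldots$ with no accumulation point. Each $p_m$ is reached from $L$ by a path of some length $n_m$, with finite discounted return $\sigma_m$. By Tietze's theorem there is $f\in C(X)$ with $\sigma_m+\beta^{n_m}f(p_m)=m$ for all $m$. Then $\|T^{n_m}f\|_L\ge m$, which contradicts (d). Hence (d) implies (a).

Finally, assume (c). By Theorem 2.1, statement (d) holds for the return $F+g$ for some $g\in C(X)$. The preceding paragraph, applied to this return, gives (a). ■

**Remark 3.1.** (i) The hypothesis of the local contraction theorem therefore cannot be weakened, whatever the finite return $F$ from which one starts.

(ii) LMV ask only that $X$ be an increasing union of invariant compact sets $K_j$. One must add that every compact set lies in some $K_j$; compare Matkowski and Nowak (2011). For example, let $X=\mathbb R_+\times[0,1]$ and $\Gamma(k,z)=[0,(1-z^2)k+z]\times\{z\}$. The sets $K_j=[0,j]\times(\{0\}\cup[1/j,1])$ are invariant and cover $X$. But from $(0,z)$, with $z>0$, one can approach $(1/z,z)$. So (H3) fails, and (b) fails with it.

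(iii) The proof does not use convexity. Let $Tf(x)=\max_{y\in\Gamma(x)}W(x,y,f(y))$, where $W$ is real and continuous, and is nondecreasing and unbounded above in its last argument. Suppose that for each $c>0$ there is $d<c$ with $W(x,y,t+c)\le W(x,y,t)+d$ everywhere. Then (a)-(d) remain equivalent. In the first paragraph of the proof, use the Boyd-Wong theorem stated in Section 4.1; the fixed points on different invariant sets agree by uniqueness. In the second, choose $f(p_m)$ so large that the nested aggregator along the path exceeds $m$.

### 3.2 Returns unbounded from below

From now on $F$ may take the value $-\infty$, and the technology may permit unbounded growth.

#### 3.2.1 A given return function

**Theorem 3.2.** *Assume (H1)-(H2), and let $E$ be a growth class containing $\psi$. The following are equivalent.*

*(a) For every $g\in E$, the equation $v=g+Tv$ has exactly one solution in $E$.*

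*(b) For every $g\in E^+$ there is $w\in E^+$ such that*
$$g(x)+F(x,y)+\beta w(y)\le w(x)\qquad\text{for all }x\in X,\ y\in\Gamma(x).\tag{5}$$

*In this case $V$ is the unique fixed point of $T$ in $E$, and an optimal path exists from every state. Moreover, for each $f\in E$ and $k\ge1$ there is $w\in E^+$ with $|T^nf-V|\le w/n^k$ for all $n\ge1$.*

*Proof.* By Theorem 2.2 and Lemma 3.1, we need only show that under (b) the fixed point $v$ of $T$ equals $V$ and is attained. Take $w$ from (5) with $g=|v|+|\psi|$. Then $w\ge g+\psi\ge|v|$. Along a feasible path put
$$\sigma_n=\sum_{t<n}\beta^tF(x_t,x_{t+1}),\qquad\tau_n=\sum_{t<n}\beta^t|v(x_t)|.$$
Iterating (5) gives
$$\sigma_n+\tau_n+\beta^nw(x_n)\le w(x_0).\tag{6}$$
Since $v=Tv$, the sequence $\sigma_n+\beta^nv(x_n)$ is nonincreasing and starts at $v(x_0)$.

If $\tau_n\to\infty$, then $\sigma_n\to-\infty$ by (6). Otherwise $\beta^nv(x_n)\to0$, and $\sigma_n$ has a limit in $[-\infty,v(x_0)]$. Hence $V\le v$.

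Now choose each $x_{t+1}$ to attain the maximum in $Tv(x_t)$. Then $\sigma_n+\beta^nv(x_n)=v(x_0)$ for all $n$. Since $v\le w$, inequality (6) gives $\tau_n\le w(x_0)-v(x_0)$. Thus $\beta^nv(x_n)\to0$ and $\sigma_n\to v(x_0)$. ■

**Remark 3.2.** (i) Condition (5) reaches programs outside both the transversality and the contraction theories. Let $X=\{1,2,\ldots\}$, $\Gamma(x)=\{x+1,x+2\}$, and
$$F(x,x+1)=\psi(x)=\beta^{-x}e^{-\sqrt x},\qquad F(x,x+2)=\psi(x)-\beta^{-x}.$$
Let $E$ consist of the $f$ such that $x^k\beta^xf(x)$ is bounded for every $k$. Given $g\in E^+$, the function $w_0(x)=\sum_{t\ge0}\beta^t(g+\psi)(x+t)$ belongs to $E^+$. It satisfies (5) whenever $\beta w_0(x+2)\le\beta^{-x}$, hence at all but finitely many states. Adding a large constant gives (5) everywhere. So Theorem 3.2 applies.

Along the feasible path $x_t=1+2t$ we have $\beta^tV(x_t)\ge\beta^t\psi(x_t)\to\infty$. Thus no function above $V$ satisfies the upper transversality condition of Kamihigashi (2014). The summability conditions of LMV, Matkowski and Nowak (2011) and Rincón-Zapatero (2019) fail as well.

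For large $x$, the long step is never optimal against a continuation value between $0$ and $V$. For such $x$,
$$V(x)-T^n0(x)=\beta^nV(x+n)\ge\beta^{-x}e^{-\sqrt{x+n}}.$$
Convergence is therefore not geometric, as it would be under Du's theorem or a spectral radius condition. Replacing $e^{-\sqrt x}$ by other positive sequences that decrease faster than every power shows that the rate in Theorem 2.2 cannot be improved in general.

(ii) It is not enough to impose transversality only along paths with finite total return, as in LMV's Proposition 3.1(i). Let $X=\{0,1,\ldots\}$, $\Gamma(0)=\{0\}$, $h(0)=0$ and $F(x,0)=0$. For $x\ge1$ let
$$\Gamma(x)=\{0,x+1\},\qquad h(x)=\beta^{-2x},\qquad F(x,x+1)=h(x)-\beta h(x+1).$$
Every path with finite total return ends at $0$, so $\beta^th(x_t)\to0$ along it. Yet both $0$ and $h$ solve the Bellman equation.

#### 3.2.2 A class of return functions

LMV's Theorem 3.2 restricts $F$ only through $\psi$, and lets the solution grow faster than $\psi$. Accordingly, fix two growth classes $E_0\subseteq E_1$. Let $\mathcal F(E_0)$ be the set of returns that satisfy (H2) with $\psi\in E_0$. For $g\ge0$ put
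$$Rg(x_0)=\sup_{\Pi(x_0)}\sum_{t\ge0}\beta^tg(x_t).$$

**Assumption (H4).** For every $g\in E_0^+$, the series $\sum_t\beta^tg(x_t)$ converges uniformly over the feasible paths that start in any given compact set, and $Rg\in E_1$.

The uniform convergence already makes $Rg$ continuous, since it is then the locally uniform limit of the finite-horizon values. Call a nonzero continuous function $h\ge0$ a *bubble* if
$$\beta\min_{y\in\Gamma(x)}h(y)\le h(x)\le\beta\max_{y\in\Gamma(x)}h(y)\qquad\text{for all }x.\tag{7}$$

**Assumption (H5).** The class $E_1$ contains no bubble.

**Theorem 3.3.** *Assume (H1).*

*(i) The Bellman equation has at most one solution in $E_1$ for every $F\in\mathcal F(E_0)$ if and only if (H5) holds.*

*(ii) Under (H4)-(H5), for every $F\in\mathcal F(E_0)$ the value function is the unique solution in $E_1$. Moreover, $T^nf\to V$ uniformly on compact sets whenever $f$ is locally bounded and $M^n|f|\to0$ uniformly on compact sets.*

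*(iii) Suppose that $E_0=E_1$, or that each $g\in E_0$ belongs to $C_0(\omega)$ for some weight $\omega\in E_0$. If the Bellman equation has exactly one solution in $E_1$ for every $F\in\mathcal F(E_0)$, then (H4)-(H5) hold.*

*Proof.* (i) Let $v\ne v'$ be two solutions in $E_1$, labeled so that $h=v-v'$ is positive somewhere. If $y$ attains $Tv(x)$, then $h(x)\le\beta h(y)$. If $y'$ attains $Tv'(x)$, then $h(x)\ge\beta h(y')$. So $h$ satisfies (7), and $\max(h,0)$ is a bubble in $E_1$.

Conversely, let $h\in E_1$ be a bubble and put
$$F(x,y)=\min\{0,\,h(x)-\beta h(y)\}.$$
The left inequality in (7) gives $\psi=T0=0$. The right inequality gives
$$Th(x)=\max_{y\in\Gamma(x)}\min\{\beta h(y),h(x)\}=h(x).$$
Thus $F\in\mathcal F(E_0)$, and there are two solutions.

(ii) Along every feasible path, $\sum_t\beta^t\psi(x_t)$ converges absolutely. Since $F\le\psi$, total returns exist in $[-\infty,\infty)$ and $V\le R|\psi|$. A path that maximizes the current return at each date shows that $V\ge-R|\psi|$. Separating the first term of the total return gives $V=TV$. By Lemma 3.1,
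$$|T^nf-V|\le M^n|f|+M^nR|\psi|.$$
The last term equals $\sup_{\Pi(x_0)}\sum_{t\ge n}\beta^t|\psi(x_t)|$, which tends to zero uniformly on compact sets. This proves the convergence statement. Taking $f=0$ shows that $V$ is continuous, so $V\in E_1$. Uniqueness follows from (i).

(iii) Assumption (H5) follows from (i). To prove (H4), apply Section 2 to the operator $M$ on $E_1$. The returns $F(x,y)=g(x)$ show that $E_0\subseteq U$. Fix $g\in E_0^+$.

If $E_0=E_1$, Theorem 2.2 gives $w\in E_1^+$ with $g+Mw\le w$, and it also gives $M^nw\to0$. Iteration yields $Rg\le w$, so the tails $M^nRg$ are at most $M^nw$. This proves (H4).

In the other case, $g$ belongs to a test space $P=C_0(\omega)\subseteq E_0$. By Lemma 2.3, $S$ is continuous on $P$. Since $S0=0$, Lemma 2.1(ii) gives $Sb=Rb$ for $b\in C_b$ with $b\ge0$. Hence, for every nonnegative $p\in P$,
$$Sp=\lim_mS(\chi_mp)=\sup_mR(\chi_mp)=Rp.$$
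In particular $Rg\in E_1$, and $R((1-\chi_m)g)=S((1-\chi_m)g)\to0$ in $C(X)$. Along any feasible path,
$$\sum_{t\ge n}\beta^tg(x_t)\le\frac{\beta^n\|\chi_mg\|_\infty}{1-\beta}+R((1-\chi_m)g)(x_0).$$
Choosing first $m$ and then $n$ proves (H4). ■

In the class of all continuous functions, (H5) has a geometric form that does not involve $\beta$. Call a sequence of nonempty open sets $O_0,O_1,\ldots$ an *escape route* if each compact set meets $O_n$ for only finitely many $n$, and $\Gamma(x)$ meets $O_{n+1}$ for every $x\in O_n$.

**Proposition 3.1.** *Assume (H1) and let $E_1=C(X)$. If there is no escape route, then (H5) holds. The converse is true if $x\in\Gamma(x)$ for all $x$, or if some compact set meets every $\Gamma(x)$.*

*Proof.* See Appendix. ■

**Remark 3.3.** (i) Let $K_j$ be increasing compact sets with $\Gamma(K_j)\subseteq K_{j+1}$, such that every compact set lies in one of them. Take
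$$E_0=\Big\{g:\sum_j\beta^j\|g\|_{K_j}<\infty\Big\},\qquad E_1=\{f:\beta^j\|f\|_{K_j}\to0\}.$$
A path from $K_j$ lies in $K_{j+t}$ at date $t$, which gives (H4). A bubble would satisfy $\|h\|_{K_j}\le\beta^n\|h\|_{K_{j+n}}\to0$, which gives (H5). This recovers LMV's Theorem 3.2.

(ii) Let $E_0=E_1$ be the class of functions dominated by a multiple of a weight $\omega$. There is a unique solution for every $F\in\mathcal F(E_0)$ if and only if some continuous $w$ satisfies
$$\omega\le w\le C\omega,\qquad Mw\le\lambda w$$
for constants $C$ and $\lambda<1$. Indeed, Theorem 2.2 gives $w\ge0$ with $\omega+Mw\le w\le C\omega$, so we may take $\lambda=1-1/C$. Conversely, a large multiple of $w$ satisfies (5). Boyd's contraction condition is therefore necessary here, up to an equivalent change of weight.

(iii) Assumption (H5) is strictly weaker than transversality for the members of $E_1$. Let $X=\mathbb R_+\times[1/2,1]$ and $\Gamma(k,z)=[0,k^z/\beta]\times\{z\}$. Let $E_0$ be the functions of at most logarithmic growth in $k$, and let $E_1=C(X)$. Since $k_t\le\beta^{-t}\max(1,k_0)$, Assumption (H4) holds. A bubble satisfies $h\le M^nh$. It vanishes where $z<1$, because reachable sets are bounded there, and so it vanishes everywhere by continuity. Hence $V$ is the only continuous solution. Yet (H3) fails, and the function $f(k,z)=k$ violates transversality at $z=1$.

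## 4 Appendix-Proofs

### 4.1 Lemma 2.1

*Proof.* We use the following case of the theorem of Boyd and Wong (1969). Suppose that a self-map $G$ of a nonempty complete metric space satisfies $d(Gx,Gy)\le\delta(d(x,y))$, where $\delta$ is continuous and $\delta(c)<c$ for $c>0$. Then $G$ has a unique fixed point, and every orbit converges to it.

(i) Define
$$\delta(c)=\sup\{T(f+c)(x)-Tf(x):f\in E,\ x\in Y\}.$$
This function is nondecreasing and subadditive, with $\delta(0)=0$ and $\delta(c)<c$ for $c>0$. Hence it is $1$-Lipschitz and $\delta^n(c)\to0$. Statement (i) follows from the monotonicity of $T$.

(ii) The function $c-\delta(c)$ is continuous, nondecreasing, and positive for $c>0$. It tends to infinity because $\delta(c)\le(c+1)\delta(1)$. Therefore
$$\rho(r)=\max\{c\ge0:c-\delta(c)\le r\}$$
is finite and tends to zero with $r$.

Let $a\in C(Y)$, $b\in C_b$, and let $v\in E$ be a fixed point of $T_a$. By (i), $T_{a+b}$ maps the complete metric space $v+C_b\subseteq E$ into itself, and it has exactly one fixed point $v'$ there. The number $c=\|v'-v\|_\infty$ satisfies $c\le\|b\|_\infty+\delta(c)$, so $c\le\rho(\|b\|_\infty)$.

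The roles of $a$ and $a+b$ can be exchanged. Thus the two operators have fixed points in the same cosets of $C_b$, and exactly one in each such coset. In particular, $a\in U$ implies $a+b\in U$. The estimate follows by iterating (i).

(iii) By induction on $n$, the function $T_{a+b}^nSa$ is increasing in $b$, and convex in $b$ if $T$ is convex. Both properties pass to the limit. For fixed $n$, the functions $T_{a+\chi_mb}^nSa$ stay at a bounded distance from $Sa$. By (P.2) and induction they converge to $T_{a+b}^nSa$ as $m\to\infty$. The estimate in (ii) is uniform in $m$, so $S(a+\chi_mb)\to S(a+b)$. ■

### 4.2 Lemma 2.2

*Proof.* We use four facts about Polish spaces (Kechris 1995, 14.4, 21.6, 8.46 and 8.38).

- Images and preimages of analytic sets under Borel maps are analytic.
- Analytic sets have the Baire property.
- Suppose that a group of homeomorphisms can move any nonempty open set to meet any other. Then every invariant set with the Baire property is meager or residual.
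- A map between Polish spaces whose preimages of open sets have the Baire property has a continuous restriction to some residual set.

By (P.2), the map $f\mapsto T(\max(-m,\min(f,m)))$ is continuous on $C(Y)$, and for $f\in E$ its values converge to $Tf$ as $m\to\infty$. Hence $\Phi f=f-Tf$ is a Borel map on the Borel set $E$.

The set $\Phi(E)$ is analytic. So is the set of $g$ with two distinct preimages, since it is a Borel image of the Borel set
$$\{(f,f')\in E^2:f\ne f',\ \Phi f=\Phi f'\}.$$
The set $U$ is the difference of these two analytic sets. For open $O\subseteq C(Y)$ we have $S^{-1}(O)=U\cap\Phi(E\cap O)$. The inclusion of $P$ in $C(Y)$ is continuous, so $U\cap P$ and $S^{-1}(O)\cap P$ have the Baire property in $P$.

By Lemma 2.1, $U\cap P$ is invariant under translation by the dense group $D$. As it is not meager, it is residual. Extend $S$ by zero to the rest of $P$. The last fact above gives a residual set $A_0\subseteq U\cap P$ on which the restriction of $S$ is continuous. Take $A=\bigcap_{d\in D}(A_0+d)$. ■

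### 4.3 Lemma 2.3

*Proof.* Let $A$ be given by Lemma 2.2. Suppose that $a$, $a'$ and $(1-\theta)a+\theta a'$ belong to $A$, with $\theta\in[0,1]$ rational. Choose $d_n\in D$ converging to $a'-a$ in $P$. By Lemma 2.1(iii),
$$S(a+\theta d_n)\le(1-\theta)Sa+\theta S(a+d_n).$$
All the arguments lie in $A$, so we may pass to the limit:
$$S((1-\theta)a+\theta a')\le(1-\theta)Sa+\theta Sa'.\tag{8}$$

Now let $g\in P$ be arbitrary. Call $h\in P$ *admissible for $g$* if $g+qh\in A$ for every rational $q\ne0$. The admissible $h$ form the set $\bigcap_{q}q^{-1}(A-g)$, which is residual.

For such an $h$, put $\varphi(q)=S(g+qh)\in E$. By (8), $\varphi$ is pointwise convex on $\mathbb Q\setminus\{0\}$. Monotonicity of difference quotients gives, for nonzero rational $q,q'\in[-1,1]$,
$$|\varphi(q)-\varphi(q')|\le|q-q'|\,w,\qquad w=|\varphi(2)-\varphi(1)|+|\varphi(-1)-\varphi(-2)|\in E.$$
As $q\to0$, therefore, $\varphi(q)$ converges to a continuous function $v$ with $|\varphi(q)-v|\le|q|w$. Since $E$ is solid, $v\in E$.

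By (P.2) we may let $q\to0$ in $\varphi(q)=g+qh+T\varphi(q)$, which gives $v=g+Tv$. Since $g\in U$, it follows that $v=Sg$. The convexity inequalities extend to $q=0$ by continuity. Thus, for rational $q\in(0,1/2]$,
$$2S(g+qh)-S(g+2qh)\ \le\ Sg\ \le\ \tfrac12\big[S(g+qh)+S(g-qh)\big],\tag{9}$$
and both bounds lie within $4qw$ of $Sg$.

Finally, let $g_n\to g$ in $P$. By Baire's theorem some $h$ is admissible for $g$ and for every $g_n$. Fix $q$ and write (9) for $g_n$. Since $S$ is continuous on $A$, the two bounds converge in $C(Y)$ to the corresponding bounds for $g$. Hence, for every compact set $K$,
$$\limsup_n\|Sg_n-Sg\|_K\le4q\|w\|_K.$$
Letting $q\to0$ completes the proof. ■

### 4.4 Lemma 3.1

*Proof.* For $f\in C(X)$, the function $\exp(F(x,y)+\beta f(y))$ is continuous on the graph of $\Gamma$. Its maximum over $\Gamma(x)$ is continuous by Berge's theorem and positive by (H2). So $Tf\in C(X)$.

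Monotonicity, convexity, the identity $T(f+c)=Tf+\beta c$ and the inequality $|Tf-Tf'|\le M|f-f'|$ follow from the definition. The identity gives (P.1). For compact $K$, the set $\Gamma(K)$ is compact and $\|Tf-Tf'\|_K\le\beta\|f-f'\|_{\Gamma(K)}$. This gives (P.2). ■

### 4.5 Proposition 3.1

*Proof.* Let $h$ be a bubble, and take $c>0$ smaller than some value of $h$. By the right inequality in (7), the sets $O_n=\{h>c\beta^{-n}\}$ form an escape route. This proves the first statement.

Conversely, let $(O_n)$ be an escape route. Choose a nonzero $h_0\ge0$ in $C_c$ with support in $O_0$. Suppose that $h_n\ge0$ has compact support in $O_n$. For each $x$ in this support, choose an open set that meets $\Gamma(x)$ and has compact closure in $O_{n+1}$. By lower hemicontinuity it meets $\Gamma(x')$ for all $x'$ near $x$. A finite subcover yields a compact set $L\subseteq O_{n+1}$ that meets $\Gamma(x)$ for every $x$ in the support of $h_n$. Choose $h_{n+1}\ge0$ in $C_c$, with support in $O_{n+1}$ and equal to $\|h_n\|_\infty/\beta$ on $L$. Then $h_n\le Mh_{n+1}$.

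The function $h=\sup_nh_n$ is continuous, because the supremum is locally finite. It is unbounded and satisfies $h\le Mh$. If $x\in\Gamma(x)$ for all $x$, the left inequality in (7) is automatic, and $h$ is a bubble.

If instead a compact set $K$ meets every $\Gamma(x)$, put $c=\|h\|_K$ and $h'=\max(h-c,0)$. Then $h'\ne0$, and $h'\le Mh'$ because $h-c\le Mh-\beta c=M(h-c)$. The minimum of $h'$ on each $\Gamma(x)$ is zero. Hence $h'$ is a bubble. ■
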